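# THE NUMBER OF ITERATIONS OF THE PRIMAL ALGORITHM FOR THE INDEPENDENT ASSIGNMENT PROBLEM

Claude

*Autonomous unpublished manuscript*

### Abstract

Fujishige's primal algorithm for the independent assignment problem repeatedly cancels a negative cycle having the fewest arcs. We determine its worst-case number of iterations, up to a factor $(n!)^{o(1)}$, for unrestricted weights and at most $n$ vertices on each side. If ties among such cycles are broken badly, the number is $n!$ up to a factor $2^{O(n)}$. If they are broken in the best possible way, it is $(n!)^{1/2+o(1)}$, and choosing the most negative of the tied cycles attains this bound. Both lower bounds hold for the ordinary assignment problem with integer weights of $O(n\log n)$ bits. The upper bounds hold for arbitrary matroids.

## 1. Introduction

The independent assignment problem of M. Iri and N. Tomizawa [7] asks for a lightest maximum matching whose end-vertex sets are independent in two given matroids. S. Fujishige [3] characterized its solutions by the absence of negative cycles in an auxiliary graph. He derived an algorithm, extending that of M. Klein [8], which cancels at each iteration a negative cycle having the fewest arcs. In Remark 3 of [3] termination is deduced from the finiteness of the number of matchings, and a good estimate of the complexity is left open.

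N. Zadeh [14] gave exponential examples for cycle canceling in networks with large capacities. Selecting cycles by their mean length leads to polynomial algorithms [4,11]. I. Pak [12] constructed monotone paths of factorial length on the assignment polytope, but a step of such a path may use a long cycle. Local search problems in which every choice of improving steps takes exponential time are known from the work of A. A. Schäffer and M. Yannakakis [13]. S. Heimann, H. P. Hoang and S. Hougardy have recently proved this property for a polynomially solvable constraint problem [5] and for 2-opt in the traveling salesman problem [6]. These results do not determine the complexity of the algorithm of [3].

We shall show that the counting argument of [3] can hardly be improved: the algorithm may take $n!/24^n$ iterations (Theorem 4.1). We then ask how much can be saved by a good choice among the negative cycles having the fewest arcs. The answer is a square root. There are instances on which the algorithm has no choice at all for $(c\sqrt n/\log n)^n$ iterations (Theorem 6.1). On the other hand, if it always takes the most negative candidate, it stops within $(C\sqrt n\log^2 n)^n$ iterations (Theorem 7.1).

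## 2. Definitions and Preliminary Lemmas

Let $G(V_1,V_2;A)$ be a bipartite graph with a real weight function $w$ on $A\subseteq V_1\times V_2$. The vertices of $V_1$ are called *rows* and those of $V_2$ *columns*. If $(u,v)$ belongs to a matching $B$, we say that $u$ *holds* $v$.

A *swap* replaces two arcs $(u,v),(u',v')$ of $B$ by $(u,v'),(u',v)$, provided that the latter belong to $A$. Its *gain* is the decrease of the total weight $w(B)$, and it is *improving* if the gain is positive. Logarithms are natural unless a base is shown.

We shall use two known facts. The first follows from the theorem of Egorychev [1] and Falikman [2] on permanents.

**Lemma 2.1 :** A $q$-regular bipartite graph with $\nu$ vertices on each side has at least $\nu!\,(q/\nu)^\nu\ge(q/e)^\nu$ perfect matchings.

**Lemma 2.2** (cf. [10]) **:** Let $q$ be a prime and $\nu=q^2$. There is a $q$-regular bipartite graph $\Gamma$ without 4-cycles, each side numbered $1,\dots,\nu$, whose second side is divided into classes $1,\dots,q$ so that each vertex $g$ of the first side has exactly one neighbor $\gamma(g,k)$ in class $k$.

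(Proof) Join the nonvertical lines of the affine plane of order $q$ to their points, and classify the points by abscissa. Q.E.D.

## 3. Formulation of the Problem

Let $M_1,M_2$ be matroids on $V_1,V_2$ with closure functions $cl_1,cl_2$. A matching $B$ is *independent* if its end-vertex sets $\partial_1B,\partial_2B$ are independent. The *auxiliary graph* of $B$ has vertex set $V_1\cup V_2\cup\{s,t\}$ and the following arcs:

- the arcs of $A-B$, with length $w$, and the reversed arcs of $B$, with length $-w$;
- arcs of length zero inside $V_1\cup\{s\}$, namely $(s,v)$ for $v\notin cl_1(\partial_1B)$, $(u,s)$ for $u\in\partial_1B$, and $(u,v)$ for $u\in\partial_1B$ and $v\in cl_1(\partial_1B)-\partial_1B$ with $v\notin cl_1(\partial_1B-\{u\})$;
- arcs of length zero inside $V_2\cup\{t\}$, defined in the same way from $M_2$ but with the directions reversed.

The algorithm starts from a maximum independent matching $B$. In one *iteration* it chooses a negative directed cycle having the fewest arcs, adds to $B$ the arcs of $A-B$ on the cycle, and removes the arcs whose reversals lie on it. By [3], the result is a lighter maximum independent matching, and $B$ is optimal when no negative cycle remains.

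Consider all instances with $|V_1|,|V_2|\le n$, together with all initial matchings. Let $T_{\max}(n)$ be the largest number of iterations in any run. Let $T_{\min}(n)$ be the largest, over these instances and initial matchings, of the number of iterations in a shortest complete run. Our problem is to estimate these two functions.

An instance is *ordinary* if both matroids are free and $G$ has a perfect matching.

**Lemma 3.1 :** (i) Every swap corresponds to a directed cycle of four arcs whose length is minus its gain. Any other negative cycle with at most four arcs contains exactly one arc of $A-B$.

(ii) If a perfect matching of an ordinary instance admits an improving swap, then the negative cycles having the fewest arcs are exactly the improving swaps.

(Proof) A cycle crosses between $V_1\cup\{s\}$ and $V_2\cup\{t\}$ equally often in the two directions, and a negative cycle crosses at least once. This gives (i). In case (ii) the arcs inside the two sides all enter $s$ or leave $t$, so they lie on no cycle. Every cycle therefore alternates and has at least four arcs. Q.E.D.

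## 4. Runs of Nearly Factorial Length

**Theorem 4.1 :** For $n\ge2$,
$$n!/24^n\le T_{\max}(n)\le 2^n\,n!. \tag{4.1}$$
The lower bound holds for an ordinary instance on the complete $n\times n$ bipartite graph with nonnegative integer weights less than $n^n$.

(Proof) There are at most $\binom nr n!\le 2^nn!$ matchings of any cardinality $r$, which gives the upper bound.

For the lower bound we give each row $i=1,\dots,n$ a *ranking*, that is, a bijection $\rho_i$ from the columns to $\{0,\dots,n-1\}$. Put $w(i,v)=n^{n-i}\rho_i(v)$. A swap between rows $i<i'$ is then improving whenever row $i$ receives a column of smaller rank.

A *$k$-schedule* consists of rankings for rows $1,\dots,k$, an initial assignment of distinct columns to these rows, and a sequence of steps of two kinds.

- In an *outer* step, one of these rows releases its column and takes a free column of smaller rank.
- In an *inner* step, two rows $i<i'\le k$ swap, and $i$ receives a column of smaller rank.

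There is a 1-schedule with $n-1$ outer steps. Suppose that a $k$-schedule has $T$ outer steps and that $P=n-k\ge2$. We shall construct a $(k+1)$-schedule with at least $PT/24$ outer steps.

Put a different label on each of the $P$ free columns. At every outer step, move the label from the column taken to the column released. Some label is moved at most $T/P$ times. Let row $k+1$ hold the column bearing this label. The steps which move this label become inner steps, whatever $\rho_{k+1}$ may be.

Choose $\rho=\rho_{k+1}$ uniformly at random. Consider one of the remaining outer steps, in which row $i$ releases $b$ and takes $g$ while row $k+1$ holds $v$. If $\rho(g)<\rho(v)<\rho(b)$, we replace this step by the following.

1. Row $k+1$ takes $g$.
2. Rows $i$ and $k+1$ swap, so that row $k+1$ holds $b$.
3. Row $k+1$ takes, in decreasing order of rank, every free column $f$ with $\rho(v)<\rho(f)<\rho(b)$, and finally takes $v$.

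All these steps are admissible. They lead to the same assignment as the original step, so the replacements do not interfere with each other.

The columns $g,v,b$ and the $P-2$ candidates $f$ do not depend on $\rho$. Each candidate is taken with probability $1/4!$. Hence the expected number of outer steps is at least
$$\Bigl(1-\frac1P\Bigr)\Bigl(1+\frac{P-2}{24}\Bigr)T=\frac{P^2+21P-22}{24P}\,T\ge\frac{PT}{24},$$
and some $\rho$ attains this value.

By induction there is an $(n-1)$-schedule with at least $(n-1)(n-1)!/24^{n-2}\ge n!/24^n$ steps. Let row $n$ hold the free column. Every step is then an improving swap, and Lemma 3.1 applies. Q.E.D.

## 5. Assignment Problem associated with a Machine

The runs of Section 4 depend on bad choices. To obtain runs without choices, we shall first show how swaps can simulate a simple machine. The machine has one hand, with which it moves items among cells.

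A *machine* consists of the following data.

- A bipartite graph $H$ between *cells* and *items*. Each item is a *token* or a *marker*, and no 4-cycle of $H$ passes through a token. The edges have nonnegative integer weights $\mu$, which vanish at markers.
- A set $J$ of ordered pairs of distinct markers.
- A set of *instructions*. Each instruction $x$ has disjoint nonempty sets $I(x),O(x)$ of items and nonnegative integers $\lambda(x,b)$ for $b\in I(x)\cup O(x)$. Some instructions are designated as *jumping*, and their items are markers.
- For each instruction $x$, a set of other instructions, called its *successors*. The sets $I(\cdot)$ of $x$ and of its successors are pairwise disjoint.

A *state* $(x,b,M)$ consists of an instruction $x$, an item $b\in I(x)\cup O(x)$ *in hand*, and a matching $M$ of $H$. The matching avoids $b$ and covers all cells and all tokens other than $b$. A marker which is neither in hand nor in a cell is *idle*. The *potential* of the state is
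$$\Phi=\lambda(x,b)+\mu(M). \tag{5.1}$$

There are three kinds of moves.

- An *exchange* is possible at a cell adjacent to $b$ which holds an item $b'\in I(x)\cup O(x)$. The cell receives $b$ and the hand receives $b'$.
- A *jump* to $b'$ is possible if $x$ is jumping, $(b,b')\in J$ and $b'\in O(x)$. It replaces $b$ by $b'$ in the hand.
- A *call* of a successor $z$ of $x$ is possible if $b\in I(z)$. It replaces $x$ by $z$.

No call is possible when $b\in I(x)$, and at most one when $b\in O(x)$. A sequence of moves which begins with $b\in I(x)$ and ends with an exchange or a jump is a *forced run* if the following hold.

(F1) When $b\in I(x)$, exactly one exchange or jump is possible. It brings an item of $O(x)$ into the hand, and in the case of a jump this item was idle.

(F2) When $b\in O(x)$, except at the end, the move made is a call. No jump is possible, and no exchange except the reversal of the preceding move.

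(F3) Every move made decreases $\Phi$.

**Lemma 5.1 :** Suppose that a machine with $n_1$ cells, $n_2$ markers and $n_3$ instructions has a forced run of $T$ moves. Then there is an ordinary instance with $n_1+2n_2+2n_3+1$ rows, and an initial perfect matching, such that there is exactly one improving swap in each of the first $T$ iterations.

(Proof)

(I) *Construction.* For every instruction $x$ and every marker $b$ we introduce *nodes* $x,x^\circ,b,b^\circ$. Each node gives a row and a column of the same name, joined by an arc of weight zero. The node is *at rest* when this arc is in the matching. (This is the usual device for expressing a path as an assignment.)

The other rows are the cells and one row $o$. The other columns are the tokens and some *blanks*. There are as many blanks as non-idle markers, a number which is the same in all states. The remaining arcs are as follows, where $\tau$ is any blank.

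| arc (row, column) | condition | weight |
|---|---|---|
| $(o,x)$, $(b,\tau)$ | | $0$ |
| $(x,x^\circ)$, $(b^\circ,b)$ | | $1$ |
| $(o,x^\circ)$, $(b^\circ,\tau)$ | | $2$ |
| $(x,z^\circ)$ | $z$ is a successor of $x$ | $3$ |
| $(b^\circ,a)$ | $(a,b)\in J$ | $3$ |
| $(p,b)$ | cell $p$ and item $b$ are adjacent in $H$ | $4\mu(p,b)$ |
| $(x,b)$ | $b\in I(x)\cup O(x)$ | $4\lambda(x,b)$ |
| $(x^\circ,b)$ | $b\in I(x)$ | $4\lambda(x,b)$ |
| $(x,b^\circ)$ | $x$ is jumping and $b\in O(x)$ | $4\lambda(x,b)$ |

The arcs in the last three lines are *links*, and those of weight 1, 2 or 3 are *transit arcs*.

A state $(x,b,M)$ is represented by the arcs $(o,x)$, $(x,b)$ and $M$. The row of each non-idle marker holds a blank, and all other nodes are at rest. This is a perfect matching of weight $4\Phi$.

An exchange is a single swap. Let us write $[v_1\,v_2\,v_3\cdots]$ for the arcs $(v_1,v_2),(v_2,v_3),\dots$. A call of $z$ and a jump from $a$ to $b$ are performed by four swaps each:
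$$[o\,x\,b]\to[o\,x\,z^\circ\,b]\to[o\,z^\circ\,b]\to[o\,z\,z^\circ\,b]\to[o\,z\,b], \tag{5.2}$$
$$[x\,a\,\tau]\to[x\,b^\circ\,a\,\tau]\to[x\,b^\circ\,\tau]\to[x\,b^\circ\,b\,\tau]\to[x\,b\,\tau]. \tag{5.3}$$
Each swap inserts a resting node or returns one node to rest. If $\Phi'\le\Phi-1$ is the new potential, the successive weights are $4\Phi,\ 4\Phi'+3,\ 4\Phi'+2,\ 4\Phi'+1,\ 4\Phi'$. Thus all these swaps are improving.

(II) *Uniqueness.* Since all weights are nonnegative, an improving swap must remove the link, a transit arc, or an arc from a cell to a token. A swap of the last kind cannot involve two cells, by the assumption on $H$. Its second row is then an instruction node holding an item, so the swap also removes the link. It therefore suffices to consider swaps which remove the link or the transit arc.

*(a) The matching represents a state $(x,b,M)$.* There is no transit arc. We examine the columns which row $x$ could receive in return for $b$.

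- Column $x$ is held by $o$, which is not adjacent to $b$. The same applies to an idle marker, which is held by its own row.
- An item held by a cell gives a swap only if the corresponding exchange is possible.
- The columns $x^\circ$ and $b^\circ$, if they give swaps at all, increase the weight by 1.
- A column $z^\circ$ with $z\ne x$, or $(b')^\circ$ with $b'\ne b$, gives a swap only if the corresponding call or jump is possible.

By (F1)–(F3), only the intended swap is improving.

*(b) The matching is intermediate in (5.2).* If row $z^\circ$ could receive another item of $I(z)$, the holder of that item would be a cell adjacent to $b$. This contradicts (F1) at the next state. Hence a swap which removes the link $(z^\circ,b)$ also removes the transit arc $(v,z^\circ)$, where $v\in\{x,o,z\}$.

The rows adjacent to column $z^\circ$ are $o$, $z^\circ$, $z$ and the instructions having $z$ as a successor. If $v$ is $x$ or $z$, it is not adjacent to the column of any resting instruction. Its only partners are then $o$ and $z^\circ$, which give the next swap and the reversal of the previous one. If $v=o$, row $z^\circ$ is not a partner. Row $z$ gives the next swap, and the other instructions increase the weight by 1.

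*(c) The matching is intermediate in (5.3).* Row $x$ is not adjacent to the column of any resting instruction. Hence the link $(x,b^\circ)$ can be swapped only with the transit arc at row $b^\circ$. This gives the last swap of (5.3) or the reversal of the first.

In any other swap of the transit arc, the second arc removed has weight zero, so row $b^\circ$ must obtain a lighter arc. It can trade $a$ for a blank only with row $a$. It can obtain the resting column $b$ only from row $b$, which accepts a blank but not $a$. These are the two middle swaps of (5.3).

By Lemma 3.1, the algorithm performs exactly the swaps described in (I). Q.E.D.

## 6. A Run without Ties

We shall now build a machine which enumerates, by backtracking, the perfect matchings of many copies of $\Gamma$. To obtain the exponent $1/2$, almost all rows must belong to these copies. For this reason the cells of each copy also store the tokens of the preceding copy, and the markers and instructions are shared among copies.

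**Theorem 6.1 :** There is a constant $c>0$ with the following property. For every sufficiently large $n$ there are an ordinary instance on the complete $n\times n$ bipartite graph, with nonnegative integer weights of $O(n\log n)$ bits, and an initial perfect matching, such that the negative cycle having the fewest arcs is unique in each of the first
$$(c\sqrt n/\log n)^n$$
iterations. In particular, $T_{\min}(n)\ge(n!)^{1/2-o(1)}$.

(Proof) Let $q$ be a prime, let $\nu=q^2$, and let $m\ge1$ and $\sigma\ge2$ be integers, all to be chosen in (V). Put $N=m\nu$.

(I) *Cells and items.* The cells are $p_1,\dots,p_{N+\nu}$ and the tokens are $t_1,\dots,t_N$. If $i=(j-1)\nu+g$ with $1\le g\le\nu$, we say that $i$, $p_i$ and $t_i$ have *block* $j$ and *index* $g$. The numbers $1,\dots,N$ are called *levels*. Define
$$W_N=28,\qquad W_i=qW_{i+1}+28\quad(i<N). \tag{6.1}$$

For a level $i$ and $1\le k\le q$, let $t(i,k)$ be the token of block $j$ with index $\gamma(g,k)$. We join $p_i$ to $t(i,k)$ with weight $(q-k)W_i$. We also join each token $t_h$, with weight zero, to the cell $p_{h+\nu}$, which is called its *home*.

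The *color* of block $j$ is the pair $(\lfloor j/\sigma\rfloor,\ j\bmod2)$. Thus
$$\text{blocks of the same color have the same parity and differ by less than }\sigma. \tag{6.2}$$

There are three kinds of markers. For every index and color there are a *plug* and a *probe*, both adjacent to all cells of that index and color. There are also *counters* $\kappa(j,k)$, for $1\le j\le m+1$ and $0\le k\le q$, adjacent to no cell.

Two cells with a common token lie in the same block or in consecutive blocks. They have no common marker, and they have no second common token because $\Gamma$ has no 4-cycle. Hence $H$ is as required.

(II) *Instructions.* For a level $i$ in block $j$ and a number $k$, we use the following abbreviations:

- $p=p_i$, $t=t(i,k)$, and $p'$ is the home of $t$;
- $a$ is the plug of $p$, while $a'$ and $\pi'$ are the plug and the probe of $p'$;
- $j^+$ is the block of $i+1$.

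The program at $(i,k)$ has thirteen lines.

| line | move | in | out | next line |
|---|---|---|---|---|
| 1 | jump | $\kappa(j,k-1)$ | $\pi'$ | 2 |
| 2 | exchange at $p'$ | $\pi'$ | $a'$ or $t$ | 3 or 5, respectively |
| 3 | exchange at $p'$ | $a'$ | $\pi'$ | 4 |
| 4 | jump | $\pi'$ | $\kappa(j,k)$ | $*$ |
| 5 | exchange at $p'$ | $t$ | $\pi'$ | 6 |
| 6 | jump | $\pi'$ | $a'$ | 7 |
| 7 | exchange at $p'$ | $a'$ | $t$ | 8 |
| 8 | exchange at $p$ | $t$ | $a$ | 9 |
| 9 | jump | $a$ | $\kappa(j^+,0)$ | 1 at $(i+1,1)$ |
| 10 | jump | $\kappa(j^+,q)$ | $a$ | 11 |
| 11 | exchange at $p$ | $a$ | $t$ | 12 |
| 12 | exchange at $p'$ | $t$ | $a'$ | 13 |
| 13 | jump | $a'$ | $\kappa(j,k)$ | $*$ |

If $k<q$, the sign $*$ means line 1 at $(i,k+1)$. If $k=q$, it means line 10 at level $i-1$, with the value of $k$ given by the token in $p_{i-1}$; for $i=1$ the program ends instead. At level $N$, line 9 has the output $\kappa(m+1,q)$ and is followed by line 10 at level $N$.

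An *instruction* is a pair consisting of a line and a residue of $i$ modulo $2\sigma\nu$. Its sets $I$, $O$ and its successors are collected from the table over all levels with that residue and all $k$. It is jumping if its line is a jump. The set $J$ consists of all pairs (in, out) occurring in jump lines.

The required disjointness of the sets $I$ and $O$ can be read from the kinds of items in the table. The only additional point is that the input counters have second argument less than $q$ in line 1 and equal to $q$ in line 10.

We start at line 1 with $(i,k)=(1,1)$. All tokens are at home, and the cells of block 1 hold their plugs. Lines 1–5 find out whether $t$ is at home and restore the content of $p'$. If it is at home, lines 6–8 move it to $p$, and lines 11–12 later return it. By induction, whenever line 1 is entered at level $i$:

- the cells $p_1,\dots,p_{i-1}$ hold tokens of their own blocks;
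- all other tokens are at home;
- the remaining cells hold their plugs.

All tokens of the blocks before $j$ are then placed in their own blocks. Consequently,
$$\text{at a level in block }j,\text{ only cells of blocks }j\text{ and }j+1\text{ hold markers.} \tag{6.3}$$
It follows that the target of every jump in the table is idle.

The program is the usual backtracking search, and it passes through every assignment of distinct tokens $t(i,k_i)$ to the levels. By Lemma 2.1 the number of moves is at least
$$(q/e)^{N}. \tag{6.4}$$

(III) *Conditions (F1) and (F2).* We must check that sharing has created no additional moves. Let $x$ be the current instruction, at a level with block $j$ and index $g$. Call an item *relevant* if it lies in $I(x)\cup O(x)$.

Relevant tokens lie in blocks congruent to $j$ modulo $2\sigma$, and their indices are neighbors of $g$ in $\Gamma$. A relevant plug whose color has the parity of $j$ has index $g$.

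First, no cell $p''$ other than $p$ and $p'$ admits an exchange. A counter is adjacent to no cell, so there are two cases.

- The hand holds $a$, $a'$ or $\pi'$. By (6.2), the block $j''$ of $p''$ is neither $j$ nor $j+1$, and $|j''-j|\le\sigma$. By (6.3), $p''$ holds a token of block $j''$ or $j''-1$. This token is not relevant.
- The hand holds $t$. Then $p''$ lies in block $j$ and has an index different from $g$. Its plug is not relevant. A relevant token in $p''$ would, together with $t$, give a 4-cycle of $\Gamma$.

Next, the cells $p$ and $p'$ hold only items among $a,a',\pi',t$. Since the colors of $a$ and $a'$ have opposite parities, each of these items is relevant only if it is displayed in the current line. In a jump line, neither cell is adjacent to the item in hand while holding a displayed item. In an exchange line, only the stated cell does so, and it gives the stated exchange or its reversal.

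Finally we consider jumps. Each pair in $J$ joins markers of different kinds, whereas $O(x)$ consists of markers of one kind. Hence no jump is possible from $O(x)$. From $I(x)$ the target is unique, for the following reasons.

- Line 1: the counter fixes the color of the probe and the class of its index, and $g$ has one neighbor in that class.
- Line 6: a probe is paired with only one plug.
- Line 10: the counter is paired with plugs of distinct indices, and $O(x)$ fixes the index.
- Lines 4 and 13: no output of line 9 is an output of these lines. Thus the target is $\kappa(j'',k)$, where block $j''+1$ has the color of block $j+1$ and $j''\equiv j \pmod{2\sigma}$. By (6.2), $j''=j$.
- Line 9: levels of the same index have distinct outputs. Thus the target belongs to a level which has both the plug and the residue of $i$. By (6.2), this level is $i$.

(IV) *Condition (F3).* Put $f_\ell=W_i-2\ell$ for $\ell\le9$ and $f_\ell=28-2\ell$ for $\ell\ge10$. Let $U$ be the total weight of the edges of $M$ at $p_1,\dots,p_{i-1}$. We shall define $\lambda$ so that
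$$\Phi=U+(q-k)W_i+10i+f_\ell \tag{6.5}$$
at the input of line $\ell$, and so that $\Phi$ is smaller by 1 at the output.

Accordingly, $\lambda$ is $10i+f_\ell$ at the input and $10i+f_\ell-1$ at the output, with $(q-k)W_i$ added unless $t$ is in $p$. This is well defined. Indeed, by (6.2) the instruction and the item in hand determine $i$. They also determine $k$, except from the output of line 8 to the input of line 11. These are exactly the states in which $t$ is in $p$, where $\lambda$ does not depend on $k$. All values of $\lambda$ are nonnegative.

Exchanges and jumps decrease $\Phi$ by 1. A call of a later line at the same $(i,k)$ decreases $\Phi$, since $W_i\ge28$. A call from line 9 to level $i+1$ decreases $\Phi$ by $W_i-qW_{i+1}-27=1$. At the output of line 4 or 13 we have
$$\Phi\ge U+(q-k)W_i+10i+1,$$
and both cases of $*$ lead to the potential $U+(q-k)W_i+10i-2$. Thus the run is forced.

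(V) *Choice of the parameters.* By Bertrand's postulate, choose a prime $q$ between $\sqrt n/(2\log n)$ and $\sqrt n/\log n$. Put
$$\sigma=\lceil\sqrt n/q\rceil,\qquad m=\lfloor n/\nu\rfloor-72\sigma .$$
For large $n$ we have $1\le m<\sigma^2$ and $(q+1)\sigma\le\nu$.

There are $N+\nu$ cells, at most $4\nu(\sigma+1)+\sigma\nu$ markers, and at most $26\sigma\nu$ instructions. The instance of Lemma 5.1 therefore has at most $N+72\sigma\nu\le n$ rows. Add disjoint arcs of weight zero to reach $n$ rows, and give all missing arcs a weight exceeding that of the initial matching. This creates no improving swap along the run. By (6.1) the weights have $O(n\log n)$ bits.

Since $\sigma\nu\le2n/\log n$, we have $N\ge n-O(n/\log n)$. Hence (6.4) is at least $q^n2^{-O(n)}$, and the theorem follows from Lemmas 5.1 and 3.1. Q.E.D.

## 7. A Rule which Attains the Lower Bound

By the *steepest rule* we mean that, among the negative cycles having the fewest arcs, one of the smallest length is chosen. To analyze it, we call a matching *$\delta$-stable* if none of its swaps has gain greater than $\delta$. There may be $n!$ stable perfect matchings, but their weights fall into far fewer clusters.

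**Lemma 7.1 :** Let $n\ge3$ and $\delta\ge0$, and let $G$ have at most $n$ rows and equally many columns. There is a set of at most $R(n)=(C_0\sqrt n\log^2n)^n$ real numbers such that the weight of every $\delta$-stable perfect matching is within $n\delta$ of one of them. Here $C_0$ is an absolute constant.

(Proof) Two arcs *conflict* if they admit a swap of gain greater than $\delta$.

(I) We first use a weighted form of the method of D. J. Kleitman and K. J. Winston [9]. For an arc set $E$, let $d(v)$ be the degree of column $v$ in $E$, and give each arc $(u,v)\in E$ the *mass* $1/d(v)$.

Let $B$ be a $\delta$-stable perfect matching, and start with $E=A$. As long as some arc of $E$ conflicts with arcs of $E$ of total mass greater than $\log^2n$, take the first such arc in a fixed order. If it is not in $B$, delete it. If it is in $B$, record it and delete all arcs conflicting with it. The masses are recomputed after each step.

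We always have $B\subseteq E$, so that $0\le\sum_v\log d(v)\le n\log n$. Each recorded arc decreases this sum by more than $\log^2n$. Hence at most $n/\log n$ arcs are recorded. They determine the whole process, so there are at most
$$(n^2+1)^{n/\log n}\le e^{3n}$$
possible final sets $E$.

Fix one of them. Its total mass is at most $n$. Summing over the ordered conflicting pairs $(u,v),(u',v')$ in $E$, we get
$$\sum\frac1{d(v)d(v')}\le n\log^2n. \tag{7.1}$$

(II) For an ordered pair $u,u'$ of rows, consider their common neighbors $v$ in $E$, with masses $1/d(v)$. Put $D(v)=w(u,v)-w(u',v)$. Let $\theta_{uu'}$ be a median of $D$ with respect to these masses, or zero if there is no common neighbor. Let $\beta_{uu'}$ be the mass of the columns with $|D(v)-\theta_{uu'}|>\delta$.

If $D(v)>D(v')+\delta$, then $(u,v)$ and $(u',v')$ conflict. At least half of the mass $\beta_{uu'}$ lies on one side of the median. Mass at least $\beta_{uu'}/2$ lies at the median or on the other side. Thus the pair $u,u'$ contributes at least $\beta_{uu'}^2/4$ to (7.1). By the Cauchy–Schwarz inequality,
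$$\sum_{u,u'}\beta_{uu'}\le2n^{3/2}\log n. \tag{7.2}$$

A *witness* for $(u,v)\in E$ is a neighbor $u'$ of $v$ in $E$ such that
$$|w(u,v)-\theta_{uu'}-w(u',v)|\le\delta. \tag{7.3}$$
Call the arc *exceptional* if $d(v)\le\sqrt n$ or if it has fewer than $d(v)/2$ witnesses. Each arc of the latter type contributes at least $1/2$ to (7.2). Hence there are at most $n^{3/2}(1+4\log n)$ exceptional arcs.

(III) Put $L=\lceil3\log_2n\rceil$ and order the rows at random. For a non-exceptional arc $(u,v)$, the probability that no witness occurs among the first $L$ neighbors of $v$ is at most $2^{-L}$. The probability that none occurs among the first $\lceil2L\sqrt n\rceil$ rows is at most $e^{-L}$. Since there are at most $n^2$ arcs, we can fix an order in which the first witness of every non-exceptional arc lies in both ranges.

We now make a list of numbers for each vertex.

- The list of a row $u$ contains $\theta_{uu'}$ for the first $\lceil2L\sqrt n\rceil$ rows $u'$, and the weights of the exceptional arcs at $u$.
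- The list of a column $v$ contains zero, and $w(u',v)$ for its first $L$ neighbors $u'$.

By (7.3), the weight of every arc of $E$ is within $\delta$ of the sum of one entry of its row and one entry of its column. So the weight of a perfect matching in $E$ is within $n\delta$ of a sum formed by taking one entry from each list.

The row lists have total length $O(n^{3/2}\log n)$. By the inequality of the means, the product of their lengths is $(O(\sqrt n\log n))^n$. The product for the columns is at most $(L+1)^n$. Multiplying by $e^{3n}$ gives the lemma. Q.E.D.

**Theorem 7.1 :** For arbitrary matroids and real weights, with $|V_1|,|V_2|\le n$ and $n\ge3$, the algorithm with the steepest rule stops within $(C\sqrt n\log^2n)^n$ iterations, where $C$ is an absolute constant. Consequently,
$$T_{\min}(n)=(n!)^{1/2+o(1)}. \tag{7.4}$$

(Proof) Call an iteration *minor* if it replaces just one arc of $B$ by a lighter arc. Number the arcs in order of weight. A minor iteration decreases the sum of the numbers of the arcs of $B$, so at most $n^3$ minor iterations occur in succession.

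By Lemma 3.1, any other iteration is a swap or uses a cycle with more than four arcs. If it is a swap of gain $\delta$, then $B$ is $\delta$-stable by the steepest rule. If it uses more than four arcs, then $B$ is $0$-stable, and we put $\delta=0$.

Classify these iterations by $(\delta,\partial_1B,\partial_2B)$. There are at most $(n^4+1)4^n$ classes. Within a class, the weights $w(B)$ are distinct and differ from each other by at least $\delta$. Apply Lemma 7.1 to the subgraph induced by $\partial_1B\cup\partial_2B$. It shows that the class has at most $(2n+1)R(n)$ members.

The total number of iterations is thus at most $2^{O(n)}R(n)$. Together with Theorem 6.1, this gives (7.4). Q.E.D.

**Remark 1 :** In [3] the initial matching is found without looking at the weights. Our examples are complete bipartite graphs, so their columns can be renumbered to make any prescribed perfect matching the initial one. Hence the lower bounds hold for every deterministic initialization which ignores the weights.

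**Remark 2 :** Both lower bounds count improving swaps only, so they also apply to the pairwise interchange heuristic for the ordinary assignment problem. Its worst case is $(n!)^{1-o(1)}$ steps with an arbitrary choice of improving swaps. With the best choice, or with the swap of largest gain, it is $(n!)^{1/2+o(1)}$ steps.

**Remark 3 :** With integer weights every iteration gains at least 1, so the order $n\log n$ of the number of bits in our examples cannot be reduced.

**Remark 4 :** Remark 2 of [3] permits a wider class of cycles than those having the fewest arcs. Theorem 4.1 holds for that variant as well, but Theorem 6.1 makes no claim about it. For the rule studied here, the base of the $n$-th power in $T_{\min}(n)$ remains undetermined within a factor $O(\log^3n)$.

## References

[1] G. P. Egorychev, The solution of van der Waerden's problem for permanents, Advances in Mathematics, 42 (1981), 299-305.

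[2] D. I. Falikman, Proof of the van der Waerden conjecture regarding the permanent of a doubly stochastic matrix, Mathematical Notes, 29 (1981), 475-479.

[3] S. Fujishige, A primal approach to the independent assignment problem, Journal of the Operations Research Society of Japan, 20 (1977), 1-15.

[4] A. V. Goldberg and R. E. Tarjan, Finding minimum-cost circulations by canceling negative cycles, Journal of the Association for Computing Machinery, 36 (1989), 873-886.

[5] S. Heimann, H. P. Hoang and S. Hougardy, Exponential local search in bounded-occurrence MAX-CSP, arXiv:2610.16898 (2026).

[6] S. Heimann, H. P. Hoang and S. Hougardy, Closing all-exp gaps in local search for the traveling salesman problem and maximum constraint assignment, arXiv:2610.31513 (2026).

[7] M. Iri and N. Tomizawa, An algorithm for finding an optimal "independent assignment", Journal of the Operations Research Society of Japan, 19 (1976), 32-57.

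[8] M. Klein, A primal method for minimal cost flows with applications to the assignment and transportation problems, Management Science, 14 (1967), 205-220.

[9] D. J. Kleitman and K. J. Winston, On the number of graphs without 4-cycles, Discrete Mathematics, 41 (1982), 167-172.

[10] T. Kővári, V. T. Sós and P. Turán, On a problem of K. Zarankiewicz, Colloquium Mathematicum, 3 (1954), 50-57.

[11] K. Murota, Valuated matroid intersection II: algorithms, SIAM Journal on Discrete Mathematics, 9 (1996), 562-576.

[12] I. Pak, Four questions on Birkhoff polytope, Annals of Combinatorics, 4 (2000), 83-90.

[13] A. A. Schäffer and M. Yannakakis, Simple local search problems that are hard to solve, SIAM Journal on Computing, 20 (1991), 56-87.

[14] N. Zadeh, More pathological examples for network flow problems, Mathematical Programming, 5 (1973), 217-224.
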